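# On Exchanging Ritz Values between Two Trial Subspaces and Sharp Relative Bounds for Their Changes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the Ritz values of a Hermitian $n\times n$ matrix on two $m$-dimensional trial subspaces, neither of which needs to be invariant.

We first establish an exchange property. In complex space with $2m\le n$, the two sets of Ritz values can be matched so that swapping any of the matched pairs gives the Ritz values of the same matrix on two new subspaces with the same principal angles.

We then prove, for all $m\le n$, a weak majorization bound for the changes in $f(\text{Ritz values})$. Here $f$ is any increasing function such that $1/(f')^2$ is a polynomial of degree at most two, positive on the spectral interval, with nonnegative quadratic coefficient. The bound for the sum of all changes is attained for every matrix and every feasible set of angles. For positive definite matrices, $f=\log$ gives a relative bound in terms of nested condition numbers. As a limiting case, it contains the spectral spread bound that Knyazev and Argentati conjectured for arbitrary trial subspaces.

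*Key words:* Hermitian matrix, Ritz values, principal angles, majorization, relative perturbation, spectral spread, real algebraic curve

## 1 Introduction

Let $A\in\mathbf C^{n\times n}$ be Hermitian, with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and Rayleigh quotient $\lambda(x)=x^*Ax/x^*x$. Let the orthonormal columns of $X$ and $Y$ span $m$-dimensional subspaces $\mathcal X$ and $\mathcal Y$. The Ritz values $\alpha_1\le\dots\le\alpha_m$ and $\beta_1\le\dots\le\beta_m$ are the eigenvalues of $H_X=X^*AX$ and $H_Y=Y^*AY$.

The principal angles $\pi/2\ge\theta_1\ge\dots\ge\theta_m\ge0$ are the arccosines of the singular values of $X^*Y$. At most $\min\{m,n-m\}$ of them are nonzero.

We write $[a_j]\prec_w[b_i]$ if, for every $k$, the sum of the $k$ largest $a$'s is at most the sum of the $k$ largest $b$'s. For nonnegative vectors this is equivalent to the inequality between the corresponding diagonal matrices in all unitarily invariant norms. Increasing convex functions preserve $\prec_w$; see [1].

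Knyazev and Argentati [6] proved that
$$\max_j|\alpha_j-\beta_j|\le(\lambda_n-\lambda_1)\sin\theta_1. \tag{1}$$
They also obtained
$$[\,|\alpha_j-\beta_j|\,]\prec_w[(\lambda_n-\lambda_1)\sin\theta_i] \tag{2}$$
with an extra factor $\sqrt2$, which they removed in [7]. In [8, Conjecture 2.1] they proposed the stronger bound
$$[\,|\alpha_j-\beta_j|\,]\prec_w[(\lambda_{n+1-i}-\lambda_i)\sin\theta_i]. \tag{3}$$
The closest published result known to us is due to Massey, Stojanoff and Zárate [10], who proved (3) with $\theta_i$ in place of $\sin\theta_i$.

These absolute bounds say little about small Ritz values of an ill-conditioned matrix. For $A>0$, a relative bound for single vectors is Knyazev's inequality
$$|\lambda(x)-\lambda(y)|/\lambda(x)\le(\lambda_n/\lambda_1-1)\sin\angle\{x,y\},$$
see [6, (1)]. The relative majorization bounds of [8] require one subspace to be invariant and to correspond to extreme eigenvalues.

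Our main result covers absolute and relative changes together. Call $f$ a *scale* with parameter $\gamma\ge0$ if
$$f'(t)=\frac1{q(t)},\qquad q(t)=\sqrt{\gamma^2t^2+c_1t+c_0}>0\quad\text{on }[\lambda_1,\lambda_n],$$
with real $c_0,c_1$. Examples are $t$ and $\operatorname{arsinh}t$ for any $A$, and $\sqrt t$ and $\log t$ for $A>0$. Put
$$L_i=f(\lambda_{n+1-i})-f(\lambda_i),\qquad \omega(\theta,L)=\frac2\gamma\operatorname{arsinh}\Big(\sin\theta\,\sinh\frac{\gamma L}2\Big),$$
with $\omega(\theta,L)=L\sin\theta$ for $\gamma=0$. We prove that, for every scale,
$$[\,|f(\alpha_j)-f(\beta_j)|\,]\prec_w[\omega(\theta_i,L_i)]. \tag{4}$$
For every fixed $A$ and all feasible angles, there are subspaces for which the sums of the two sides are equal.

In particular, if $A>0$ and $\kappa_i=\lambda_{n+1-i}/\lambda_i$, then
$$\Big[\,\Big|\log\frac{\alpha_j}{\beta_j}\Big|\,\Big]\prec_w\Big[2\operatorname{arsinh}\Big(\frac{\kappa_i-1}{2\sqrt{\kappa_i}}\sin\theta_i\Big)\Big]. \tag{5}$$
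The conjectured bound (3) is the case $f(t)=t$ of (4). It also follows from (5) applied to $A+cI$ as $c\to\infty$. Conversely, (5) excludes Ritz values that (3) permits. We do not treat the other half of the conjecture in [8], which concerns an invariant subspace.

The proof rests on our second result, an exchange theorem for complex subspaces with $2m\le n$. It allows us to assume that all Ritz values move in the same direction, without changing $A$ or the angles.

Several of our tools are borrowed.

- The construction of Hermitian matrices from divisors on a real curve follows the approach of Vinnikov [12]. Speyer [11] applied such curves to Horn's problem.
- Matchings that lead to componentwise minima and maxima have a combinatorial counterpart in the work of Lam, Postnikov and Pylyavskyy [9].
- Stationarity arguments leading to the pairs $\lambda_i,\lambda_{n+1-i}$ appear in Bloomfield and Watson [2].
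- The passage from traces to partial sums is Wielandt's device [13].

Section 2 solves the problem for vectors. Section 3 proves the exchange theorem, and Section 4 proves (4) and its sharpness. Section 5 gives two examples.

## 2 Exact Bounds for the Rayleigh Quotient

We use the following addition formula for scales.

**Lemma 1** *If $f$ is a scale with $\gamma>0$, then for $t,t'\in[\lambda_1,\lambda_n]$,*
$$\tanh\frac{\gamma(f(t)-f(t'))}2=\frac{\gamma(t-t')}{q(t)+q(t')}. \tag{6}$$

PROOF. As a function of $u=f(t)$, the variable $t$ satisfies $\dot t=q$ and $\ddot t=\gamma^2t+c_1/2$. With $E=e^{\gamma u}$, we therefore have $t=t_0+aE+b/E$ and $q=\gamma(aE-b/E)$ for some constants $t_0,a,b$. Hence
$$t-t'=(E-E')\Big(a-\frac b{EE'}\Big),\qquad q(t)+q(t')=\gamma(E+E')\Big(a-\frac b{EE'}\Big).$$
Division gives (6). □

A scale with $\gamma=0$ is a uniform limit of scales with $\gamma>0$ and the same $c_0,c_1$. We may thus assume $\gamma>0$ in the proofs.

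**Theorem 2** *Let $n\ge2$, let $f$ be a scale, and let $\theta\in[0,\pi/2]$. Then*
$$\max_{\angle\{x,y\}=\theta}|f(\lambda(x))-f(\lambda(y))|=\omega(\theta,L_1).$$
*The maximum is attained by real linear combinations of orthonormal eigenvectors $w_1,w_n$ corresponding to $\lambda_1,\lambda_n$.*

PROOF. Put $a=\lambda_1$ and $b=\lambda_n$. The cases $a=b$, $\theta=0$ and $\theta=\pi/2$ are immediate, so we exclude them.

Define $\psi(t)\in[0,\pi/2]$ by $t=a+(b-a)\sin^2\psi(t)$. For unit vectors, write
$$(b-a)x^*y=x^*(A-aI)y+x^*(bI-A)y$$
and apply the Cauchy–Schwarz inequality to each term. This gives a form of the triangle inequality for angles (cf. [7]):
$$|\psi(\lambda(x))-\psi(\lambda(y))|\le\theta.$$

For $0<\mu<\max_{a\le t\le b}\sqrt{(t-a)(b-t)}/q(t)$ we can factor
$$(t-a)(t-b)+\mu^2q(t)^2=(1+\gamma^2\mu^2)(t-t_1)(t-t_2),\qquad a<t_1<t_2<b. \tag{7}$$
Write $\psi_k=\psi(t_k)$. As $\mu$ runs through its range, $\psi_2-\psi_1$ varies continuously from $\pi/2$ to $0$. Fix $\mu$ so that $\psi_2-\psi_1=\theta$.

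The function $f'-2\mu\psi'=1/q-\mu/\sqrt{(t-a)(b-t)}$ is positive exactly on $(t_1,t_2)$. Therefore
$$|f(\lambda(x))-f(\lambda(y))|\le2\mu\theta+\int_{t_1}^{t_2}(f'-2\mu\psi')\,dt=f(t_2)-f(t_1)=:\delta.$$
Equality holds for the vectors $w_1\cos\psi_k+w_n\sin\psi_k$, $k=1,2$.

It remains to compute $\delta$. Evaluating (7) at $a$ and $b$ and using (6), we get
$$\cos\theta=\sin\psi_1\sin\psi_2+\cos\psi_1\cos\psi_2=\frac{\mu(q(a)+q(b))}{(b-a)\sqrt{1+\gamma^2\mu^2}}=\frac{\gamma\mu\coth(\gamma L_1/2)}{\sqrt{1+\gamma^2\mu^2}}.$$
Evaluating (7) at $t_1$ and $t_2$, we get
$$\tan\theta=\frac{\sin^2\psi_2-\sin^2\psi_1}{\sin\psi_1\cos\psi_1+\sin\psi_2\cos\psi_2}=\frac{t_2-t_1}{\mu(q(t_1)+q(t_2))}=\frac{\tanh(\gamma\delta/2)}{\gamma\mu}.$$
Eliminating $\gamma\mu$ yields $\sinh(\gamma\delta/2)=\sin\theta\,\sinh(\gamma L_1/2)$. □

## 3 Exchanging Ritz Values

The result of this section does not involve a scale.

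**Theorem 3** *Let $2m\le n$. There is a permutation $\pi$ of $\{1,\dots,m\}$ with the following property. For every $\mathcal I\subseteq\{1,\dots,m\}$, there exist $m$-dimensional subspaces $\mathcal X',\mathcal Y'\subseteq\mathbf C^n$ such that*

1. *the principal angles between $\mathcal X'$ and $\mathcal Y'$ are $\theta_1,\dots,\theta_m$;*
2. *the Ritz values of $A$ on $\mathcal X'$ and $\mathcal Y'$ are obtained from the $\alpha$'s and the $\beta$'s by swapping $\alpha_j$ with $\beta_{\pi(j)}$ for all $j\in\mathcal I$.*

*For a suitable $\mathcal I$, the increasingly ordered new Ritz values satisfy*
$$\alpha'_j\le\min\{\alpha_j,\beta_j\},\qquad\beta'_j\ge\max\{\alpha_j,\beta_j\},\qquad j=1,\dots,m. \tag{8}$$

The proof uses an algebraic curve that records the eigenvalues, the angles and the union of the two sets of Ritz values. We rebuild the subspaces from this curve after splitting the union differently.

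We need three facts about a compact connected Riemann surface of genus $g$; see [4].

- The residues of a meromorphic differential sum to zero.
- The divisor of a nonzero meromorphic differential has degree $2g-2$.
- For a divisor $N$, the meromorphic functions $u$ with $\operatorname{div}u\ge-N$ form a space of dimension at least $\deg N-g+1$.

PROOF. To derive (8) from the first assertion, give the smaller member of each matched pair to $\mathcal X'$. These smaller members are termwise below a rearrangement of the $\alpha$'s, and also below a rearrangement of the $\beta$'s. Sorting preserves both comparisons. The larger members are treated in the same way.

To prove the first assertion, we compress $A$ to a $2m$-dimensional space containing $\mathcal X+\mathcal Y$. Thus we assume $n=2m$.

*Step 1: The curve.* For now, allow arbitrary bases $X,Y$. Put $Z=[X\ Y]$, $\mathbf A=Z^*AZ$ and $\mathbf G=Z^*Z$. Denote the $m\times m$ blocks of $\mathbf A-z\mathbf G$ by $M_{ik}(z)$, and set
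$$M(z,s)=\begin{pmatrix}M_{11}(z)&sM_{12}(z)\\M_{21}(z)&M_{22}(z)\end{pmatrix},\qquad p(z,s)=\det M(z,s).$$
The polynomial $p$ has real coefficients, and a change of bases multiplies it by a positive constant. Homogenized to bidegree $(2m,m)$, it defines a curve $\Sigma\subset\mathbf P^1\times\mathbf P^1$. We claim that the following conditions may be assumed.

(G1) Each of $p(z,0)$, $p(z,1)$ and the coefficient of $s^m$ in $p$ has $2m$ distinct roots. The coefficient of $z^{2m}$ has $m$ distinct roots.

(G2) The curve is nonsingular, that is, the local equation of $\Sigma$ has nonzero differential at every point of $\Sigma$.

To see this, let $(\mathbf A,\mathbf G)$ range over all pairs of complex matrices. Each requirement in (G1) is the nonvanishing of a polynomial in their entries. Examples with diagonal blocks show that these polynomials are nonzero. Moreover, (G1) gives nonsingularity at the points with $s=0$, $s=\infty$ or $z=\infty$.

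For finite $z$ and finite $s\ne0$, the map $(\mathbf A,\mathbf G,z,s)\mapsto M(z,s)$ is a submersion. By the parametric transversality theorem [5], for almost all pairs the map $(z,s)\mapsto M(z,s)$ is transversal to each manifold of matrices of corank $r$. That manifold has complex codimension $r^2$. So corank $r\ge2$ does not occur, and $dp\ne0$ at corank one.

The pairs violating (G2) form an algebraic set by elimination theory, and we have just shown that it is proper. A nonzero polynomial cannot vanish on an open set of Hermitian pairs. Hence (G1) and (G2) hold for a dense set of Hermitian pairs.

Now perturb $Z$ to be invertible. Any nearby Hermitian pair $(\tilde{\mathbf A},\tilde{\mathbf G})$ comes from the nearby data
$$\tilde Z=Z\mathbf G^{-1/2}\tilde{\mathbf G}^{1/2},\qquad\tilde A=\tilde Z^{-*}\tilde{\mathbf A}\tilde Z^{-1}.$$
The assertion of the theorem passes to limits: there are finitely many permutations, the Grassmannian is compact, and Ritz values and angles are continuous. This proves the claim.

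We return to orthonormal bases. The four polynomials in (G1) are then
$$\prod_j(\alpha_j-z)(\beta_j-z),\quad|\det Z|^2\det(A-zI),\quad(-1)^m\det M_{12}\det M_{21},\quad\prod_i(1-s\cos^2\theta_i).$$
The roots of $\det M_{21}$ are the conjugates of those of $\det M_{12}$. By (G1), none of them is real.

Both degrees of $\Sigma$ are positive, so the two parts of any splitting of $\Sigma$ into curves would intersect. By (G2), $\Sigma$ is therefore a compact connected Riemann surface. It carries the conjugation $P\mapsto\bar P$, whose fixed set $\Sigma_{\mathbf R}$ is a compact smooth one-dimensional manifold on which $s$ is finite.

We identify the following finite sets with divisors:
$$R=\{(\alpha_j,0),(\beta_j,0)\}_j,\qquad\Lambda=\{(\lambda_l,1)\}_l,\qquad W=\{(\infty,\sec^2\theta_i)\}_i.$$
Let $D$ consist of the $m$ points with $s=\infty$ and $\operatorname{Im}z>0$. The polar divisor of $z$ is $W$, and
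$$\operatorname{div}s=R-D-\bar D,\qquad\operatorname{div}(s-1)=\Lambda-D-\bar D. \tag{9}$$

*Step 2: The matching.* For real $z$ and $\pm s\ge0$, consider the Hermitian matrices
$$S_\pm(z,s)=\begin{pmatrix}M_{11}&\sqrt{|s|}\,M_{12}\\\sqrt{|s|}\,M_{21}&\pm M_{22}\end{pmatrix},\qquad\det S_\pm=(\pm1)^mp.$$
On the curve they have corank one. For $s=0$ this follows from (G1). For $s\ne0$ they have the same rank as $M$, whose adjugate is nonzero by (G2).

Consequently the real continuous functions
$$e_\pm=-(\pm1)^m\operatorname{tr}\operatorname{adj}S_\pm$$
do not vanish on the corresponding parts of $\Sigma_{\mathbf R}$. If $v$ is a unit null vector of $S_\pm$, Jacobi's formula gives $p_z=-e_\pm\,v^*(\partial_zS_\pm)v$. At $s=0$ we have $\partial_zS_\pm=-\operatorname{diag}(I,\pm I)$, and at $s=1$ we have $\partial_zS_+=-\mathbf G<0$. Hence
$$p_z=e_+=e_-\ \text{ at }(\alpha_j,0),\qquad p_z=e_+=-e_-\ \text{ at }(\beta_j,0),\qquad e_+p_z>0\ \text{ on }\Lambda. \tag{10}$$

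The part of $\Sigma_{\mathbf R}$ with $s\le0$ is a compact manifold in the finite plane with boundary $R$. It consists of $m$ arcs and possibly some circles. Along an arc, the nonvanishing tangent field $(-p_s,p_z)$ enters the half-plane at one end and leaves it at the other. Thus $p_z$ has opposite signs at the two ends, while $e_-$ has the same sign. By (10), each arc joins a point $(\alpha_j,0)$ to a point $(\beta_{\pi(j)},0)$. This defines $\pi$.

Fix $\mathcal I$, and let $R=R_\alpha+R_\beta$ be the splitting of $R$ *after* the swaps. Define a sign $\varepsilon$ on $\Sigma_{\mathbf R}\setminus(R\cup W)$ as follows. Take $\operatorname{sign}e_+$ where $s>0$ and $\operatorname{sign}e_-$ where $s<0$, and then reverse it on the arcs with $j\in\mathcal I$. By (10), $\varepsilon$ changes across the points of $R_\beta$ and does not change across those of $R_\alpha$.

The sign also changes across each point of $W$. Indeed, $1/z$ is a local coordinate there. The matrix $S_+/z$ extends continuously to that point, where it has corank one because the angles are distinct. So $e_+$ is $z^{2m-1}$ times a continuous nonvanishing function.

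*Step 3: A differential.* We need a meromorphic function $h$ on $\Sigma$ with $h(\bar P)=\overline{h(P)}$ that behaves on $\Sigma_{\mathbf R}$ as follows: it has no poles, its zeros are simple and form the set $R_\beta\cup W$, and its sign is $\varepsilon$.

Functions with prescribed signs on real curves go back to Witt [14]. Here approximation suffices. The functions
$$s,\qquad\frac{2z}{1+z^2},\qquad\frac{1-z^2}{1+z^2}$$
embed $\Sigma_{\mathbf R}$ in $\mathbf R^3$. Take a smooth function on $\Sigma_{\mathbf R}$ with the required zeros and signs, and approximate it in the $C^1$ norm by a real polynomial in these three functions. Subtract a small interpolation polynomial to restore the zeros. If the approximation is close enough, the result is the desired $h$.

Set
$$\eta=\frac{h\,ds}{s(s-1)p_z}.$$
The differential $ds/p_z=-dz/p_s$ is regular and nonzero at all finite points. It has order $2m-2$ on $W$, as one sees in the coordinate $1/z$. So the only real zeros and poles of $\eta$ are simple poles on $R_\alpha\cup\Lambda$ and zeros of order $2m-1$ on $W$. By (10), its residues $h/p_z$ on $\Lambda$ are positive.

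The nonreal zeros and poles of $\eta$ come in conjugate pairs. Therefore
$$\operatorname{div}\eta=N_\alpha+\bar N_\alpha+W-R_\alpha-\Lambda, \tag{11}$$
where $N_\alpha$ is $(m-1)W$ plus a divisor supported at nonreal points. Put $N_\beta=N_\alpha+R_\beta-D$. By (9),
$$\operatorname{div}(s\eta)=N_\beta+\bar N_\beta+W-R_\beta-\Lambda. \tag{12}$$
Taking degrees gives $\deg N_\alpha=\deg N_\beta=g-1+m$. Hence the spaces
$$V_\alpha=\{u:\operatorname{div}u\ge-N_\alpha\},\qquad V_\beta=\{u:\operatorname{div}u\ge-N_\beta\}$$
have dimension at least $m$. Their elements are regular on $\Lambda$.

*Step 4: The new subspaces and their Ritz values.* Let $w_l$ be orthonormal eigenvectors of $A$, and let $P_l=(\lambda_l,1)$. Define
$$Ju=\sum_{l=1}^{2m}(\operatorname{Res}_{P_l}\eta)^{1/2}\,u(P_l)\,w_l,\qquad\mathcal X'=JV_\alpha,\quad\mathcal Y'=JV_\beta.$$
With $v^\#(P)=\overline{v(\bar P)}$, we have for $k=0,1$
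$$(Jv)^*A^kJu=\sum_{P\in\Lambda}\operatorname{Res}_P(z^kuv^\#\eta). \tag{13}$$
The same formula holds with $s\eta$ in place of $\eta$.

Let $u,v\in V_\alpha$. By (11), the differential in (13) has at most simple poles, all in $R_\alpha\cup\Lambda$. The residue theorem gives
$$(Jv)^*A^kJu=\sum_{P\in R_\alpha}z(P)^k\,r_P\,\ell_P(u)\,\overline{\ell_P(v)},\qquad k=0,1. \tag{14}$$
Here the $r_P$ are constants, and $\ell_P(u)$ is the Laurent coefficient of $u$ of order $-N_\alpha(P)$ in the local coordinate $s$.

The map $J$ is injective on $V_\alpha$. Suppose that $Ju=0$. By (9), the function $u_1=su/(s-1)$ belongs to $V_\alpha$, and $\ell_P(u_1)=0$ for all $P\in R_\alpha$. Then $Ju_1=0$ by (14). Repeating the argument shows that $u$ vanishes to infinite order on $\Lambda$, so $u=0$.

The form (14) with $k=0$ is thus positive definite on $V_\alpha$, and it has rank at most $m$. Hence $\dim V_\alpha=m$, and the $\ell_P$ are coordinates on $V_\alpha$. In these coordinates both forms (14) are diagonal. The Ritz values on $\mathcal X'$ are therefore the numbers $z(P)$, $P\in R_\alpha$.

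The same argument with (12) shows that $\dim\mathcal Y'=m$ and that the Ritz values on $\mathcal Y'$ are $z(P)$, $P\in R_\beta$.

*Step 5: The angles.* Choose bases of $V_\alpha$ and $V_\beta$ that $J$ maps to orthonormal bases $X'$ and $Y'$, and put $T=X'^*Y'$. Fix $i$, let $c=\sec^2\theta_i>1$, and let $F$ be the zero divisor of $s-c$. It has degree $2m$. Define
$$\chi=\frac{c(s-1)}{s-c},\qquad B(u,v)=\sum_{P:\,s(P)=c}\operatorname{Res}_P(\chi\,uv^\#\eta).$$
The function $\chi$ has polar divisor $F$, equals $1$ on $R$, and vanishes on $\Lambda$.

Let $u,v\in V_\alpha\cup V_\beta$. If at least one of them lies in $V_\alpha$, then $uv^\#\eta$ has at most simple poles, all in $R\cup\Lambda$. Two applications of the residue theorem give
$$B(u,v)=-\sum_{P\in R}\operatorname{Res}_P(uv^\#\eta)=(Jv)^*Ju.$$
If both lie in $V_\beta$, we apply this argument to $s\eta$. Since $(s-c)\chi uv^\#\eta$ is regular on $F$, it gives $cB(u,v)=(Jv)^*Ju$. The matrix of $B$ on our $2m$ basis functions is therefore
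$$\begin{pmatrix}I&T\\T^*&c^{-1}I\end{pmatrix}. \tag{15}$$

On the other hand, $N_\alpha$ and $N_\beta$ agree on $F$. By (11), the differential $\chi uv^\#\eta$ has a pole of order at most $F(P)-W(P)$ at a point $P$ of $F$. Its residue there depends on $u$ only through $F(P)-W(P)$ Laurent coefficients, starting at order $-N_\alpha(P)$.

Exactly one point of $W$ lies in $F$. So $B(u,v)$ depends on $u$ through at most $2m-1$ linear functionals, and (15) is singular. This means that $c^{-1}=\cos^2\theta_i$ is an eigenvalue of $T^*T$. These $m$ numbers are distinct, so they are all of its eigenvalues. □

**Remark 4** The subspaces constructed here may be complex even when the data are real. This does not affect the bounds below, since complexification preserves Ritz values and angles.

## 4 Majorization of Changes in the Ritz Values

We can now state the main theorem.

**Theorem 5** *Let $A$ be Hermitian or real symmetric, let $f$ be a scale, and let $\mathcal X,\mathcal Y$ be subspaces of the same dimension $m\le n$. Then (4) holds. That is, for every set $\mathcal I$ of $k$ indices,*
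$$\sum_{j\in\mathcal I}|f(\alpha_j)-f(\beta_j)|\le\sum_{i=1}^k\omega(\theta_i,L_i). \tag{16}$$

We begin with the signed sum of all changes.

**Lemma 6** *If $2m\le n$ and $f$ is a scale, then*
$$\operatorname{tr}f(H_Y)-\operatorname{tr}f(H_X)\le\sum_{i=1}^m\omega(\theta_i,L_i).$$

PROOF. Assume $\gamma>0$. Keeping $A$ fixed, choose a pair of subspaces that maximizes the continuous function
$$\Psi=\operatorname{tr}f(H_Y)-\operatorname{tr}f(H_X)-\sum_i\omega(\theta_i,L_i).$$
We show that $\Psi\le0$ at this pair.

*Rotating both subspaces.* For a skew-Hermitian $\Omega$, the derivative of $\operatorname{tr}f(H_X)$ along $e^{\tau\Omega}X$ at $\tau=0$ is $-\operatorname{tr}(\Omega K_X)$, where
$$K_X=AXf'(H_X)X^*-Xf'(H_X)X^*A.$$
Equivalently, $K_X=UX^*-XU^*$ with $U=(AX-XH_X)f'(H_X)$, and $X^*U=0$.

A common rotation preserves the angles, so maximality gives $K_X=K_Y=:K$. It follows that
$$X^*KX=0,\qquad KXX^*+XX^*K=K,\qquad AX=XH_X+KXq(H_X), \tag{17}$$
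and likewise for $Y$.

Put $C=X^*Y$ and $\Gamma=-X^*KY$. By (17), both $\Gamma C^*$ and $C^*\Gamma$ are Hermitian. We can therefore choose the orthonormal bases so that
$$C=\operatorname{diag}(\cos\theta_i),\qquad\Gamma=\operatorname{diag}(\rho_i),\quad\rho_i\in\mathbf R;$$
see [3]. Indeed, once $C$ is in singular value form, the two conditions force $\Gamma$ to be block diagonal along groups of equal angles. Each block with a nonzero cosine is Hermitian and can be diagonalized. On the block with zero cosine we use a singular value decomposition. Within each group we order the $\rho_i$ decreasingly.

Computing $X^*AY$ from (17) in two ways gives
$$CH_Y-H_XC=q(H_X)\Gamma+\Gamma q(H_Y).$$
If $H_Xu=\alpha u$ and $H_Yv=\beta v$, this identity and (6) yield
$$\gamma\,u^*\Gamma v=\tanh\frac{\gamma(f(\beta)-f(\alpha))}2\;u^*Cv.$$
In terms of the positive definite matrices $E_X=e^{\gamma f(H_X)}$ and $E_Y=e^{\gamma f(H_Y)}$, this says that
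$$(C-\gamma\Gamma)E_Y=E_X(C+\gamma\Gamma). \tag{18}$$
The diagonal entries of (18) show that the numbers $\cos\theta_i\pm\gamma\rho_i$ have the same sign. Both are positive if $\theta_i<\pi/2$, and both vanish if $\theta_i=\pi/2$.

Let $r$ be the number of right angles. The off-diagonal blocks of (18) show that $E_X$ and $E_Y$ are block diagonal, with blocks of sizes $r$ and $m-r$. So are $H_X$ and $H_Y$. By Cauchy interlacing, their leading blocks contribute at most $\sum_{i\le r}L_i$ to the trace difference. Taking determinants in the trailing block of (18), we obtain
$$\operatorname{tr}f(H_Y)-\operatorname{tr}f(H_X)\le\sum_{i\le r}\omega(\pi/2,L_i)+\frac2\gamma\sum_{i>r}\operatorname{artanh}\frac{\gamma\rho_i}{\cos\theta_i}. \tag{19}$$
If $\theta_i=0$, the columns $x_i$ and $y_i$ coincide, and $\rho_i=0$ by (17).

*Opening the angles.* Consider a maximal group $\theta_a=\dots=\theta_b=\theta\in(0,\pi/2)$. For $a\le i\le b$, write
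$$x_i=y_i\cos\theta-z_i\sin\theta.$$
The vectors $z_i$ are orthonormal and orthogonal to $\mathcal Y$. By (17), $z_i^*Ky_i=\rho_i/\sin\theta$.

Fix $l$ with $a\le l\le b$. For $a\le i\le l$, replace $y_i$ by $y_i\cos\tau+z_i\sin\tau$, where $\tau>0$ is small. The angles $\theta_a,\dots,\theta_l$ become $\theta+\tau$, the others stay fixed, and the ordering is preserved.

The derivative of $\operatorname{tr}f(H_Y)$ at $\tau=0$ is $2\sum_{i=a}^l\rho_i/\sin\theta$, while
$$\partial_\theta\omega=\frac2\gamma\cot\theta\,\tanh\frac{\gamma\omega}2.$$
The right derivative of $\Psi$ is nonpositive. Hence
$$\sum_{i=a}^l\frac{\gamma\rho_i}{\cos\theta}\le\sum_{i=a}^l\tanh\frac{\gamma\,\omega(\theta,L_i)}2,\qquad l=a,\dots,b.$$
This is a weak majorization of vectors with entries in $(-1,1)$. Applying the nondecreasing convex function $t\mapsto\operatorname{artanh}\max\{t,0\}$ gives
$$\frac2\gamma\sum_{i=a}^b\operatorname{artanh}\frac{\gamma\rho_i}{\cos\theta}\le\sum_{i=a}^b\omega(\theta,L_i).$$
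Summing over the groups in (19) proves that $\Psi\le0$. □

The next lemma removes one index.

**Lemma 7** *Let $m\ge2$ and $1\le j\le m$. Put $l'=l$ for $l<j$ and $l'=l+1$ for $l\ge j$. There are subspaces of dimension $m-1$ whose Ritz values and angles satisfy*
$$\hat\alpha_l\le\alpha_{l'},\qquad\hat\beta_l\ge\beta_{l'},\qquad\hat\theta_l\le\theta_l,\qquad l=1,\dots,m-1.$$

PROOF. Choose bases with $X^*Y=C=\operatorname{diag}(\cos\theta_i)$. Take a hyperplane of $\mathbf C^m$ that contains orthonormal eigenvectors of $H_X$ for $\alpha_1,\dots,\alpha_{j-1}$ and of $H_Y$ for $\beta_{j+1},\dots,\beta_m$. Let the columns of $Q$ be an orthonormal basis of this hyperplane, and put $\hat X=XQ$, $\hat Y=YQ$.

The minimax principle gives $\hat\alpha_l\le\alpha_l$ for $l<j$ and $\hat\beta_l\ge\beta_{l+1}$ for $l\ge j$. The other inequalities for the Ritz values follow from interlacing. Finally, $\hat X^*\hat Y=Q^*CQ$ is positive semidefinite, so interlacing also gives $\cos\hat\theta_l\ge\cos\theta_l$. □

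PROOF OF THEOREM 5. We work over $\mathbf C$. If $2m>n$, replace $A$ by $A\oplus\lambda_{\lceil n/2\rceil}I_{2m-n}$. This preserves the Ritz values, the angles and the numbers $L_i$ with $i\le n/2$. For $i>n/2$ we have $\theta_i=0$. So (16) is unchanged, and we may assume $2m\le n$.

Theorem 3 provides subspaces with the same angles that satisfy (8). Since $f$ increases,
$$\sum_{j\in\mathcal I}|f(\alpha_j)-f(\beta_j)|\le\sum_{j\in\mathcal I}\big(f(\beta'_j)-f(\alpha'_j)\big).$$
Use Lemma 7 to remove the indices outside $\mathcal I$ one at a time. We obtain two $k$-dimensional subspaces whose trace difference is at least the last sum, and whose angles are at most $\theta_1,\dots,\theta_k$. Lemma 6 and the monotonicity of $\omega$ in $\theta$ give (16). □

The bound is attained without any special choice of the matrix.

**Theorem 8** *Fix $A$, a scale $f$, and angles $\pi/2\ge\theta_1\ge\dots\ge\theta_m\ge0$, at most $n-m$ of which are nonzero. There are $m$-dimensional subspaces with these principal angles for which (16) with $k=m$ is an equality. They can be chosen real if $A$ is real.*

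PROOF. Let $r$ angles be nonzero, so that $2r\le m+r\le n$. Let $w_1,\dots,w_n$ be orthonormal eigenvectors of $A$. For $i\le r$, Theorem 2 gives unit vectors $x_i,y_i\in\operatorname{span}\{w_i,w_{n+1-i}\}$ at the angle $\theta_i$ with
$$f(\lambda(y_i))-f(\lambda(x_i))=\omega(\theta_i,L_i).$$
Complete both families with the same $m-r$ of the remaining $n-2r$ eigenvectors. The angles are as prescribed, and $H_X,H_Y$ are diagonal. Thus $\sum_j(f(\beta_j)-f(\alpha_j))=\sum_i\omega(\theta_i,L_i)$, which forces equality in (16). □

**Corollary 9** *Let $\dim\mathcal X=\dim\mathcal Y$.*

*(a) For every Hermitian $A$, bound (3) holds.*

*(b) If $A>0$, then (5) holds. Moreover,*
$$\Big[\frac{|\alpha_j-\beta_j|}{\sqrt{\alpha_j\beta_j}}\Big]\prec_w\Big[\frac{\kappa_i-1}{\sqrt{\kappa_i}}\sin\theta_i\Big],\qquad\Big[\frac{|\alpha_j-\beta_j|}{\min\{\alpha_j,\beta_j\}}\Big]\prec_w[(\kappa_i-1)\sin\theta_i].$$

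*(c) For any matrix $G$, let $\sigma_1(G)\le\sigma_2(G)\le\cdots$ be the eigenvalues of $(G^*G)^{1/2}$. If $G$ has $n$ columns, then*
$$[\,|\sigma_j(GX)-\sigma_j(GY)|\,]\prec_w[(\sigma_{n+1-i}(G)-\sigma_i(G))\sin\theta_i].$$

PROOF. For (a), take $f(t)=t$.

For (b), take $f=\log$, so that $\gamma=1$. Then apply to (5) the functions $2\sinh(t/2)$ and $e^t-1$, which are increasing and convex for $t\ge0$. In the second case use $e^\omega-1=2e^{\omega/2}\sinh(\omega/2)$ and $\omega\le L$.

For (c), take $f(t)=\sqrt t$ and $A=G^*G+\tau I$, and let $\tau\downarrow0$. □

The last bound in (b) extends Knyazev's relative inequality to subspaces. When $G$ is an orthogonal projector, (c) implies the cosine bound of [7, Theorem 3.2].

**Remark 10** As in [6, Remark 7], we may replace $A$ by its compression to $\mathcal X+\mathcal Y$. Corollary 9(a) then takes exactly the form conjectured in [8, (2.3)].

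## 5 Examples

Our first example shows that (5) contains information that (3) does not. Let
$$A=\operatorname{diag}(1,1,10^2,10^6),\qquad m=2,\qquad\sin\theta_1=\sin\theta_2=0.1.$$
The hypothetical Ritz values $\alpha=(1,1)$ and $\beta=(100,5000)$ satisfy Cauchy interlacing. They also satisfy (3), even if the sines there are squared. Their determinant ratio is $5\cdot10^5$.

For the logarithmic scale we have
$$e^\omega+e^{-\omega}=2+\frac{(\kappa-1)^2}{\kappa}\sin^2\theta,$$
and hence $e^\omega\le2+\kappa\sin^2\theta$. So (5) gives
$$\frac{\beta_1\beta_2}{\alpha_1\alpha_2}\le10002\cdot3=30006,$$
which excludes these values. The second condition number is needed here. With $\kappa_1$ in both terms, (5) would allow a ratio of about $10^8$.

By Theorem 2, bound (4) compares the changes in the Ritz values with the worst cases for the matrices $\operatorname{diag}(\lambda_i,\lambda_{n+1-i})$. Our second example shows that this comparison can fail if the quadratic coefficient of $q^2$ is negative. Take $q(t)^2=4t(1-t)$, so that $f(t)=\arcsin\sqrt t$. With coordinate vectors $w_l$, let
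$$A=\operatorname{diag}(0,\tfrac12,\tfrac12,1),\qquad\mathcal X=\operatorname{span}\{w_1,w_4\},\qquad\mathcal Y=\operatorname{span}\{w_1+w_2,\,w_3+w_4\}.$$
Both angles equal $\pi/4$, and the two worst cases are $\pi/4$ and $0$. However, $\alpha=(0,1)$ and $\beta=(1/4,3/4)$, so the total change in $f$ is $\pi/3$. The violation persists if a small positive constant is added to $q^2$ to make it positive on $[0,1]$.

## 6 Conclusions

- For complex subspaces with $2m\le n$, suitably matched Ritz values can be exchanged without changing the matrix or the principal angles.
- On every scale defined in Section 1, and for all $m\le n$, the changes in the Ritz values are weakly majorized by the exact two-dimensional bounds for the nested pairs of eigenvalues.
- The bound for the sum of all changes is attained for every matrix and all feasible angles.
- Special cases include a relative bound for positive definite matrices, a bound for singular values, and the conjectured spectral spread bound (3).
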